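\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\DPLs}{\ensuremath{\mathrm{DPL}^{*}}}
\newcommand{\muGF}{\ensuremath{\mu\mathrm{GF}}}
\newcommand{\univ}{\mathbf{U}}
\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\ct}[1]{\mathtt{#1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\tow}{\operatorname{tow}}
\newcommand{\pluseq}{\mathrel{{+}{=}}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}

\title{Finite Vocabularies Make a Decidable Deontic Action Logic\\ Highly Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A formula of the deontic action logic DPL is globally valid if it holds in every finite vocabulary containing its actions. Castro and Maibaum reduced this notion to validity in one vocabulary, obtained by adding a computable number of fresh actions. We study the extension of DPL with programs (composition, union, intersection, iteration and relative complement), the temporal operator ``inevitably'', and a name for the initial state. This logic is decidable when vocabularies may be infinite. We prove that its global validity problem is $\Pi^1_1$-complete, and that no computable function bounds the number of fresh actions needed by a counterexample. The method also applies to guarded fixpoint logic, which is decidable over all structures and over finite structures. We prove that it is $\Sigma^1_1$-hard to tell whether one of its sentences has a model in which a designated binary relation has bounded out-degree, where the bound is not specified.
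\end{abstract}

\section{Introduction}

Deontic action logics \cite{Meyer,Broersen,CM09} describe what the actions of a system do and which of them are allowed. In the logic DPL of Castro and Maibaum \cite{CM09} a system has finitely many primitive actions, and each step is determined by the set of actions that take part in it. The specification of a component mentions only some of these actions. A property of the component should therefore be proved for every finite vocabulary that extends its own. This is called \emph{global validity}.

In \cite{CM14} Castro and Maibaum show that global validity in DPL can be checked in a single vocabulary, whose size is computed from the formula. The actions of DPL last one step. The intended application is fault tolerance, where one also needs to say that an action is implemented by a sequence of other actions, or that recovery eventually happens. There is reason to expect that such operators can be added safely. The action complement of DPL is relative to the transitions of the system, so it is a form of guarded negation, and guarded negation stays decidable in the presence of composition and iteration \cite{BBV,FFN}.

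In this paper we show that finite vocabularies defeat this expectation. Let \DPLs{} be DPL with composition, union, intersection, iteration and relative complement of programs, the temporal operator $\s{AF}$, and a name for the initial state. When infinite vocabularies are allowed, \DPLs{} is decidable by standard methods (theorem~\ref{th:unrestricted}). Our main results are the following.
\begin{itemize}
\item Global validity in \DPLs{} is $\Pi^1_1$-complete (theorem~\ref{th:main}). Hence no effective deduction system is sound and complete for it.
\item No computable function of a \DPLs{} formula bounds the number of fresh actions that a counterexample needs (theorem~\ref{th:cutoff}).
\item For guarded fixpoint logic, it is $\Sigma^1_1$-hard to tell whether a sentence has a model in which one designated binary relation has bounded out-degree (theorem~\ref{th:gf}). This class of structures lies between the finite structures and all structures, and the logic is decidable at both ends \cite{BB,GW}.
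\end{itemize}

The difficulty is that the bound on branching is chosen by the model. Fresh actions can split any transition into several, so we cannot use determinism to close the squares of a grid. We use only a consequence of bounded branching: the number of states within distance $k$ of the initial state is at most exponential in $k$. This lets a formula compare two numbers in one direction, up to a constant factor chosen by the model. We then make that factor harmless by representing a number as the height of a tower of exponentials.

Section~\ref{sec:background} defines the logic and reviews related work. Section~\ref{sec:machines} introduces machines that express these approximate comparisons, and section~\ref{sec:counting} shows that they can count exactly. Sections~\ref{sec:main} and~\ref{sec:gf} derive the results on \DPLs{} and on guarded fixpoint logic. We end with some open questions.

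\section{Background}\label{sec:background}

A \emph{vocabulary} $V=\langle\Delta_0,\Phi_0\rangle$ has a finite set $\Delta_0$ of primitive actions and a set $\Phi_0$ of propositions. The action terms, programs and formulae of \DPLs{} are given by
\begin{align*}
\alpha &::= a \mid \alpha\sqcap\alpha \mid \alpha\sqcup\alpha \mid \overline{\alpha} \mid \emptyset \mid \univ\\
\pi &::= \alpha \mid \pi;\pi \mid \pi\cup\pi \mid \pi\cap\pi \mid \pi^* \mid {\sim}\pi\\
\varphi &::= p \mid \neg\varphi \mid \varphi\to\varphi \mid \s{P}(\alpha) \mid \s{P_w}(\alpha) \mid \alpha=_{act}\alpha \mid [\pi]\varphi \mid \s{AF}\varphi \mid \s{init}
\end{align*}
with $a\in\Delta_0$ and $p\in\Phi_0$. We write $\langle\pi\rangle$ for $\neg[\pi]\neg$. DPL is the fragment without $\s{AF}$ and $\s{init}$ in which every program is an action term. The structures are those of \cite{CM14}, with an initial world added.

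\begin{definition}[structures]
A $V$-structure $M=\langle\mathcal W,\mathcal R,\mathcal E,\mathcal I,\mathcal P,w_0\rangle$ has a set $\mathcal W$ of worlds, an initial world $w_0$, a non-empty set $\mathcal E$ of events, and a permission relation $\mathcal P\subseteq\mathcal W\times\mathcal E$. The transitions in $\mathcal R$ are labelled by events, and each world has at most one outgoing transition with a given label. The map $\mathcal I$ sends propositions to sets of worlds and primitive actions to sets of events, subject to three conditions:
\begin{description}
\item[I.1] for each primitive action, at most one event belongs to it and to no other;
\item[I.2] if an event $e$ belongs to at least two primitive actions, then no other event belongs to all the primitive actions containing $e$;
\item[I.3] every event belongs to some primitive action.
\end{description}
\end{definition}

The map $\mathcal I$ extends to action terms by the boolean operations on subsets of $\mathcal E$, with $\mathcal I(\univ)=\mathcal E$. A program $\pi$ denotes a relation $R_\pi$ on worlds. The relation $R_\alpha$ contains the pairs joined by a transition with a label in $\mathcal I(\alpha)$. The operators $;$, $\cup$, $\cap$ and $^*$ are composition, union, intersection and reflexive transitive closure. Complement is relative, as in \cite{Broersen}:
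\[
R_{\sim\pi}=R_{\univ}\setminus R_\pi .
\]
At a world $w$:
\begin{itemize}
\item $\s P(\alpha)$ holds if every event of $\mathcal I(\alpha)$ is permitted at $w$, and $\s{P_w}(\alpha)$ holds if some event of $\mathcal I(\alpha)$ is;
\item $\alpha=_{act}\alpha'$ holds if $\mathcal I(\alpha)=\mathcal I(\alpha')$;
\item $[\pi]\varphi$ holds if $\varphi$ holds at every $R_\pi$-successor of $w$;
\item $\s{AF}\varphi$ holds if every maximal $R_\univ$-path from $w$ contains a world satisfying $\varphi$;
\item $\s{init}$ holds if $w=w_0$.
\end{itemize}
For example, $[a\cap{\sim}\pi]\bot$ says that every outcome of $a$ can also be reached by running $\pi$.

A formula is \emph{globally satisfiable} if it holds at some world of some $V$-structure, for some vocabulary $V$ containing its symbols. It is \emph{globally valid} if its negation is not globally satisfiable.

A binary relation has \emph{bounded out-degree} if, for some $d\in\Nat$, every element has at most $d$ successors. Two observations link this to vocabularies.
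\begin{description}
\item[(V1)] By I.1--I.3, an event is determined by the primitive actions containing it. So $R_\univ$ has out-degree at most $2^{|\Delta_0|}$.
\item[(V2)] Finitely many relations of bounded out-degree can always be realised as the relations $R_a$ of primitive actions. Let $d\ge1$ be a common bound. For each relation name $a$ and each $1\le i\le d$, take an event that leads from every world to its $i$-th $a$-successor, if there is one. Put this event in $a$ and in a fresh action of its own. Then I.1--I.3 hold.
\end{description}

An \emph{unrestricted structure} is one that need not satisfy I.1--I.3. Allowing these amounts to allowing infinite vocabularies, since each event can be given its own fresh action. The next theorem uses the familiar method of tree-like models (see \cite{Lutz,BBV}). We include it to show that the later lower bounds are caused by the finiteness of vocabularies.

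\begin{theorem}\label{th:unrestricted}
Satisfiability of \DPLs{} over unrestricted structures is decidable.
\end{theorem}
\begin{proof}
Fix $\varphi$. The \emph{type} of an event is the set of primitive actions of $\varphi$ that contain it. View a structure as a relational structure with the constant $w_0$, the propositions of $\varphi$, and three predicates for each type $\tau$: the relation $R_\tau$ of transitions of type $\tau$, ``some event of type $\tau$ is permitted here'', and ``some event of type $\tau$ is not permitted here''. A relational structure arises in this way exactly when the types for which one of the last two predicates holds form the same non-empty set at all worlds, and $R_\tau$ is empty for the other types. This condition and the truth of $\varphi$ are expressible in monadic second-order logic. Satisfiability in that logic over countable structures of a given tree-width is decidable \cite{Courcelle}. It remains to turn a model $M$ of $\varphi$ into a countable model of tree-width at most $3$.

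Every pair in a relation $R_\pi$ has a \emph{witness}. This is a finite two-terminal series-parallel graph with a map to $M$ that sends the terminals to the pair. For $\alpha$ and for ${\sim}\pi'$ the witness is one edge. For an empty iteration it is an edge whose ends have the same image. Composition and non-empty iteration use series composition, intersection uses parallel composition, and union selects one side. In each witness we then contract all edges whose ends have the same image.

We build a directed graph with a map $h$ to $M$. Call $(v,v')$ \emph{linked} if it is an edge or $v=v'$. Start with two vertices, mapped to $w_0$ and to a world satisfying $\varphi$. Count $[\univ]\bot$ as a subformula of $\varphi$, and also $[\univ]\s{AF}\psi$ for each subformula $\s{AF}\psi$. Repeat the following $\omega$ times.
\begin{itemize}
\item If a subformula $[\pi]\psi$ fails at $h(v)$, attach at $v$ a new witness for $\pi$ leading to a world where $\psi$ fails.
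\item If $(v,v')$ is linked and $(h(v),h(v'))\in R_\pi$ for a subprogram $\pi$, attach a new witness with terminals $v$ and $v'$.
\end{itemize}
Distinct linked vertices have distinct images, so old vertices are never merged. Witnesses are glued along vertices or edges, so the limit has tree-width at most $2$. Now identify all vertices mapped to $w_0$; the tree-width is then at most $3$. Give every vertex and every linked pair the predicates of its image.

By induction on $\pi$, the map $h$ preserves $R_\pi$, and the terminals of every attached witness for $\pi$ are related by $R_\pi$. These two facts imply that $h$ both preserves and reflects $R_\pi$ on linked pairs, which is what the step for ${\sim}\pi$ requires. A second induction shows that $v$ and $h(v)$ satisfy the same subformulae. For $\s{AF}\psi$, maximal paths are mapped to maximal paths because of $[\univ]\bot$. If $\s{AF}\psi$ fails at $h(v)$, the witnesses attached for $[\univ]\s{AF}\psi$ give a maximal path from $v$ that avoids $\psi$.
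\end{proof}

\subsection{Related Logics}

Dynamic logic with intersection and converse is decidable \cite{Lutz}, as are logics that combine guarded negation with transitive closure \cite{BBV,FFN}. Guarded fixpoint logic \muGF{} is decidable over all structures \cite{GW} and over finite structures \cite{BB}.

The closest negative results concern a \emph{given} bound on branching. Dynamic logic with intersection is highly undecidable for deterministic programs \cite{HKT,GJ}, and the guarded fragment is undecidable with a functional relation \cite{Graedel}. Such results do not transfer to an unspecified bound. For instance, the guarded fragment has the finite model property \cite{Graedel}, so its satisfiability over structures of bounded out-degree is ordinary satisfiability, which is decidable. We know of no earlier undecidability result for \muGF{} with an unspecified bound.

Three ingredients of our proof are borrowed. We follow a counter by a positive and a negative copy, so that a false step raises a maximum. This comes from the proof of Krob's theorem \cite{Krob} by Almagor, Boker and Kupferman \cite{ABK}; repeated simulations of this kind appear in \cite{ABHT}. The proof of theorem~\ref{th:sound} uses the weight-halving argument of on-line prediction \cite{LW}. The orders of growth in section~\ref{sec:counting} are a variant of Rosenlicht's levels \cite{Rosenlicht}.

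\section{Timer Machines and Their Frames}\label{sec:machines}

The machines of this section have counters that can only be incremented, reset, or copied to a timer. The timer is the only quantity that can be tested, and it runs down at a speed that the machine does not control.

\begin{definition}[timer machines]
A timer machine $\A$ has finitely many counters and a finite set $Q$ of states, including an initial state $q_0$ and a final state $q_f$. Each $q\ne q_f$ has an instruction $\iota(q)$ and a set $\s{next}(q)\subseteq Q$; we put $\s{next}(q_f)=\emptyset$. A pair of \emph{parameters} $(c,\beta)$ consists of an integer $c\ge2$ and a non-decreasing unbounded function $\beta:\Nat\to\Nat$ with $\beta(n)\le n$ for all $n$. The instructions act on a counter $X$ or on the timer $T$ as follows:
\[
\begin{array}{ll@{\qquad\qquad}ll}
\s{inc}_X & X\text{ becomes }X+1 & \s{tick} & T\text{ becomes }\max(T-c,0)\\
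\s{reset}_X & X\text{ becomes }0 & \s{drop} & T\text{ becomes }\beta(T)\\
\s{load}_X & T\text{ becomes }X & \s{zero} & \text{no effect, but requires }T=0\\
\s{skip} & \text{no effect.}
\end{array}
\]
In state $q$ the machine performs $\iota(q)$ and moves to any state of $\s{next}(q)$. On input $n$ it starts in $q_0$, with $T=n$ and all counters $0$. It is \emph{$(c,\beta)$-total} if on every input some run reaches $q_f$.
\end{definition}

The resets of a counter $X$ divide a run into \emph{$X$-epochs}. A family of runs is \emph{tame} if there is a function $\theta:\Nat\to\Nat$ with the following property: whenever the first value loaded from a counter $X$ in an $X$-epoch is $m$, all values loaded from $X$ in that epoch are at most $\theta(m)$. Tameness is needed only for the application to \muGF.

We represent runs in relational structures. The \emph{step symbols} of $\A$ are the instructions over its counters, except that each $\s{inc}_X$ is replaced by two symbols $\s{inc}^0_X$ and $\s{inc}^1_X$. Consider a set $W$ with an element $o$, subsets $W_q$ for $q\in Q$, binary relations $E$, $\s{ptr}$ and $\s{buf}$, and a binary relation for each step symbol. Let $\s{step}$ be the union of all step relations, and let $\s{keep}_X$ be the union of those other than $\s{reset}_X$. Put
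\[
\pi_X=\s{keep}_X^*;\s{load}_X;\s{ptr},
\qquad
\gamma_X=(\s{inc}^1_X;\pi_X)^{-1};(\s{inc}^0_X;\pi_X).
\]
For each state $q\neq q_f$ whose instruction is not a load, put
\[
\sigma_q=
\begin{cases}
(\s{inc}^0_X;\s{ptr})\cap(\s{inc}^1_X;\s{ptr}) & \text{if }\iota(q)=\s{inc}_X,\\
\s{tick};\s{ptr};E & \text{if }\iota(q)=\s{tick},\\
\s{drop};\s{ptr};\s{buf}^*;E & \text{if }\iota(q)=\s{drop},\\
\iota(q);\s{ptr} & \text{if $\iota(q)$ is $\s{reset}_X$, $\s{zero}$ or $\s{skip}$.}
\end{cases}
\]

\begin{definition}[frames]
Such a structure is a frame for $\A$ if the following hold.
\begin{description}
\item[F1] Infinitely many elements are $\s{ptr}$-successors of elements of $W_{q_0}$.
\item[F2] Every $\s{step}$-successor of an element of $W_q$ lies in $W_{q'}$ for some $q'\in\s{next}(q)$.
\item[F3] Let $q\ne q_f$, $u\in W_q$ and $(u,r)\in\s{ptr}$. If $\iota(q)=\s{load}_X$, then $u$ has a $(\s{load}_X;\s{ptr})$-successor. Otherwise $(u,r)\in\sigma_q$. If $\iota(q)=\s{zero}$, then also $r=o$.
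\item[F4] For each counter $X$, the relations $\s{inc}^0_X;\pi_X$ and $\s{inc}^1_X;\pi_X$ are disjoint. Equivalently, $\gamma_X$ is irreflexive.
\item[F5] $\s{buf}\subseteq E$, and neither $\s{step}$ nor $\s{buf}$ has an infinite path.
\end{description}
\end{definition}

Intuitively, an element of $W_q$ is a control point, and the timer is measured by the distance from $o$ to the element it points to. A tick moves the pointer one $E$-edge backwards. An increment of $X$ splits the future in two, and the two halves must use different pointers when they load $X$. After many increments there is no room for all these pointers near $o$.

\begin{theorem}\label{th:sound}
Suppose that $\A$ has a frame in which $E$ has out-degree at most $d$, where $d\ge1$. Let $c$ be an integer with $2^c\ge3d$. Then $\A$ is $(c,\beta)$-total for some $\beta$.
\end{theorem}
\begin{proof}
Let $\dist(r)\in\Nat\cup\{\infty\}$ be the length of a shortest $E$-path from $o$ to $r$. At most $d^k$ elements have distance $k$. Give $r$ the weight $\wt(r)=2^{-c\dist(r)}$, which is $0$ at infinite distance. The total weight is at most $\sum_k3^{-k}<2$. Define
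\[
\beta(n)=\min\bigl(\{n\}\cup\{c\dist(r') : (r',r)\in\s{buf}^*;E\text{ for some $r$ with }c\dist(r)\ge n\}\bigr).
\]
This function is non-decreasing and $\beta(n)\le n$. To see that it is unbounded, fix $k$. Only finitely many $r'$ have $c\dist(r')\le k$. By F5 and K\"onig's lemma each of them has finitely many $(\s{buf}^*;E)$-successors, all at finite distance. So $\beta(n)>k$ for large $n$.

Write $\pi_X(u)$ for the set of $\pi_X$-successors of $u$. Say that $(u,r)\in\s{ptr}$ \emph{represents} a configuration with state $q$, counter values $\nu$ and timer $T$ if
\[
u\in W_q,\qquad T\le c\dist(r),\qquad \wt(\pi_X(u))<2^{1-\nu(X)}\ \text{ for every counter }X.
\]
By F1, the initial configuration for any input is represented. Suppose that $(u,r)$ represents a configuration with $q\ne q_f$. We find a pair $(u',r')$ that represents a successor configuration and has $(u,u')\in\s{step}$.

The element $u'$ comes from F3, and the new state then comes from F2. If $(u,u')\in\s{keep}_X$, then $\pi_X(u')\subseteq\pi_X(u)$. So the inequality for $X$ persists when $X$ is neither incremented nor reset. The remaining requirements depend on $\iota(q)$.
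\begin{itemize}
\item For $\s{inc}_X$, there are an $\s{inc}^0_X$-successor $u_0$ and an $\s{inc}^1_X$-successor $u_1$, both pointing to $r$. By F4, $\pi_X(u_0)$ and $\pi_X(u_1)$ are disjoint subsets of $\pi_X(u)$. One of them has at most half its weight. Take the corresponding $u_i$ as $u'$, and $r'=r$.
\item For $\s{reset}_X$, $\s{skip}$ and $\s{zero}$, take $r'=r$. After a reset the inequality for $X$ holds because the total weight is below $2$. The instruction $\s{zero}$ is enabled because $r=o$ gives $T=0$.
\item For $\s{load}_X$, F3 gives $(u',r')\in\s{ptr}$ with $r'\in\pi_X(u)$. Hence $2^{-c\dist(r')}<2^{1-\nu(X)}$, and so $\nu(X)\le c\dist(r')$.
\item For $\s{tick}$, F3 gives $(u',r')\in\s{ptr}$ with $(r',r)\in E$. Hence $\dist(r)\le\dist(r')+1$, and so $\max(T-c,0)\le c\dist(r')$.
\item For $\s{drop}$, F3 gives $(u',r')\in\s{ptr}$ with $(r',r)\in\s{buf}^*;E$. Hence $\beta(T)\le c\dist(r')$.
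\end{itemize}
Repeating this builds a run together with a $\s{step}$-path. By F5 the process stops, so the run reaches $q_f$.
\end{proof}

\begin{theorem}\label{th:complete}
Suppose that $\A$ is $(c,\beta)$-total, and that a tame family of runs witnesses this. Then $\A$ has a frame in which all binary relations have bounded out-degree and no $\gamma_X$ has an infinite path.
\end{theorem}
\begin{proof}
Let $\rho_n$ be the run on input $n$, and let $\theta$ witness tameness. The frame has three disjoint kinds of elements.

\emph{Words} are the finite words over $\{0,1,\underline0,\underline1\}$, and $o$ is the empty word $\langle\rangle$. There is an $E$-edge from $r$ to $rs$ whenever $0\le|s|\le c$.

\emph{Buffers} are the pairs $(r,s)$ of words with $\beta(|rs|)\le|r|$. There is a $\s{buf}$-edge from $r$ to $(r,\langle\rangle)$, and from $(r,s)$ to each buffer $(r,sb)$ with $b$ a letter. These are also $E$-edges, and there is a further $E$-edge from $(r,s)$ to the word $rs$. Since $\beta$ is non-decreasing and unbounded, each $r$ is the first component of finitely many buffers.

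\emph{Control points} are the triples $(n,k,w)$, where $k$ is at most the length of $\rho_n$ and $w$ has one bit for each increment among the first $k$ instructions of $\rho_n$. The point lies in $W_q$ if $\rho_n$ is in state $q$ after $k$ instructions. If the next instruction is $\s{inc}_X$, there is an $\s{inc}^b_X$-edge to $(n,k+1,wb)$ for $b=0,1$. If it is another instruction, there is an edge with that name to $(n,k+1,w)$.

Each control point has one $\s{ptr}$-successor, which is a word whose length is the current timer value. It is defined by induction on $k$.
\begin{itemize}
\item For $k=0$ it is $0^n$.
\item After $\s{tick}$ or $\s{drop}$ it is the prefix of the previous word that has the required length.
\item After $\s{load}_X$ it is the sequence of bits of $w$ that belong to the increments of $X$ in the current $X$-epoch. We underline its $m$-th letter, where $m$ is the first value loaded from $X$ in this epoch. Nothing is underlined if $m=0$.
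\item After any other instruction it is unchanged.
\end{itemize}

All out-degrees are bounded, and F1, F2 and F5 are immediate. For F3, a tick removes at most $c$ letters, and $\s{zero}$ is performed only with the empty word. A drop replaces a word $r's$ by $r'$, where $|r'|=\beta(|r's|)$. Then $(r',s')$ is a buffer for every prefix $s'$ of $s$, so $(r',r's)\in\s{buf}^*;E$. The other cases of F3 hold by construction.

Finally, let $(r,r')\in\gamma_X$. Both words are loaded in the same $X$-epoch of the same run. So they have the same underlined position $m$ (we take $m=0$ if there is none), and their lengths are at most $\theta(m)$. Ignoring underlining, $r$ begins with $v1$ and $r'$ with $v0$, for some $v$. A $\gamma_X$-path therefore keeps $m$ fixed and descends lexicographically through a finite set of words. So it is finite. In particular F4 holds.
\end{proof}

\section{Counting with Unknown Parameters}\label{sec:counting}

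A \emph{two-counter machine} $\C$ is a finite directed graph with two distinguished nodes $p_0$ and $p_*$. Each edge increments one of two counters, decrements it, or tests it for zero. A \emph{computation} is a path from $p_0$ along which, starting from zero counters, no counter becomes negative and all tests succeed. The machine is \emph{recurrent} if some computation enters $p_*$ infinitely often. Recurrence is $\Sigma^1_1$-hard \cite{AH}, and it is undecidable whether some computation enters $p_*$ at all \cite{Minsky}. In this section we reduce recurrence to totality.

\subsection{Routines}

A \emph{routine} is a regular expression over instructions. An \emph{execution} of it is a matching sequence of instructions in which every $\s{zero}$ is enabled. A routine can be turned into a timer machine in the usual way, with $\s{skip}$ at the branching points. The basic routines are
\begin{align*}
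\s{add}(Y,X)&=\s{load}_X;(\s{tick};\s{inc}_Y)^*;\s{zero}, &
\s{set}(Y,X)&=\s{reset}_Y;\s{add}(Y,X),\\
\s{small}(X)&=\s{load}_X;\s{tick};\s{zero},
\end{align*}
\[
\s{loop}(X,P)=\s{set}(Z,X);\bigl(P;\s{set}(Z',Z);\s{set}(Z,Z')\bigr)^*;\s{small}(Z).
\]
Here $P$ is a routine, and each occurrence of $\s{loop}$ has its own counters $Z$ and $Z'$. We allow $X=Y$ in $\s{add}$.

Write $\lg$ for the binary logarithm, and put $\varepsilon=1/(4c)$. Let $n$ be the initial value of $X$. The routine $\s{small}(X)$ can be executed exactly when $n\le c$. Every execution of $\s{add}(Y,X)$ adds at least $n/c$ to $Y$. If an execution of $\s{loop}(X,P)$ runs $P$ exactly $k$ times, then the final value of $Z$ is at least $n/c^{2k+1}$. Therefore
\begin{equation}\label{eq:loop}
n\le c^{2k+2},\qquad\text{and so}\qquad k\ge\varepsilon\lg n\ \text{ if }n\ge c^4 .
\end{equation}

We also single out \emph{standard} executions. A standard $\s{add}(Y,X)$ adds exactly $n$, with one exception: the routine $\s{set}(Z',Z)$ inside a loop gives $Z'$ the value $\lceil Z/2\rceil$. A standard $\s{loop}(X,P)$ runs $P$ exactly $\ell(n)=\lfloor\lg\max(n,1)\rfloor$ times, each time in the standard way, and ends with $Z\le2$. Standard executions exist for all parameters, and their effect on the counters does not depend on the parameters.

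The following routines use two more counters, $\ct W$ and $\ct L$:
\begin{align*}
\s{Pow}&=\s{loop}(\ct W,\s{add}(\ct W,\ct W)), &
\s{Count}&=\s{reset}_{\ct L};\s{loop}(\ct W,\s{inc}_{\ct L}),\\
\s{Exp}&=\s{loop}(\ct W,\s{Pow}), &
\s{Log}&=\s{Count};\s{set}(\ct W,\ct L),\\
\s{Boost}&=\s{Count};\s{loop}(\ct L,\s{Pow}).
\end{align*}
The routine $\s{Boost}$ grows fast enough to repair the losses caused by any $c$, but slowly enough to be negligible beside an exponential. Call $\ct W$, $\ct L$ and the counters $Z,Z'$ \emph{scratch counters}. For distinct non-scratch counters $X$ and $Y$, define
\[
\begin{array}{lcl}
Y\pluseq X &\text{as}& \s{set}(\ct W,X);\s{Boost};\s{add}(Y,\ct W),\\
Y:=X &\text{as}& \s{reset}_Y;\ Y\pluseq X,\\
\s{up}(X) &\text{as}& \s{set}(\ct W,X);\s{Boost};\s{Exp};\s{set}(X,\ct W),\\
\s{down}(X) &\text{as}& \s{set}(\ct W,X);\s{Log};\s{Boost};\s{set}(X,\ct W).
\end{array}
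\]
Each of these changes only one non-scratch counter.

\begin{lemma}\label{lem:lower}
There is a number $n_0=n_0(c)$, computable from $c$, such that in every execution starting with $X=n\ge n_0$:
\begin{enumerate}
\item $Y\pluseq X$ adds at least $n$ to $Y$;
\item $\s{up}(X)$ ends with $X\ge2^n$;
\item $\s{down}(X)$ ends with $X\ge\lg n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\delta=\varepsilon/c$ and $\eta=\varepsilon\delta$. We use \eqref{eq:loop} and the inequality $1+x\ge2^x$ for $0\le x\le1$. Suppose that $\ct W=m\ge c^4$. Each $\s{add}(\ct W,\ct W)$ multiplies $\ct W$ by at least $1+1/c$, so $\s{Pow}$ ends with $\ct W\ge m^{1+\delta}$. A loop with body $\s{Pow}$ and argument $y\ge c^4$ thus raises $\ct W$ at least to the power $(1+\delta)^{\varepsilon\lg y}\ge y^\eta$. If $\varepsilon\lg m\ge c^4$, it follows that $\s{Exp}$, $\s{Log}$ and $\s{Boost}$ end with $\ct W$ at least
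\[
2^{m^\eta},\qquad \delta\lg m,\qquad m^{(\varepsilon\lg m)^\eta},
\]
respectively. Beyond a threshold computable from $c$, the last quantity is at least $m^{2/\eta}\ge m^2$. So, for $n$ beyond a computable threshold, the three quantities in the lemma are at least
\[
\frac{(n/c)^2}{c},\qquad \frac{2^{(n/c)^2}}{c},\qquad \frac{(\delta\lg(n/c))^2}{c}.
\]
After a further computable threshold, these exceed $n$, $2^n$ and $\lg n$.
\end{proof}

We increase $n_0$, computably, so that $n_0\ge c^4$ and $\varepsilon2^v\ge2v$ for all $v\ge n_0$.

For upper bounds, let $\lambda(x)=\lg(1+x)$ for $x\ge0$, and let $\lambda^j$ be its $j$-th iterate. Say that $F:\Nat\to\Nat$ \emph{has order} $k\in\mathbb Z$ if, for some $j\ge|k|$,
\begin{equation}\label{eq:order}
\lambda^{j+k}(F(n))\le\lambda^j(n)+O(1).
\end{equation}

\begin{lemma}\label{lem:upper}
\begin{enumerate}
\item Constant functions have every order, and order $k$ implies order $k+1$. Orders add under composition. A sum of two functions of order $k$ has order $k$.
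\item If $F$ has order $-1$, then $F(n)<n$ for all large $n$.
\item In standard executions, as functions of the initial value of $X$, the amount added by $Y\pluseq X$ has order $0$, the result of $\s{up}(X)$ has order $1$, and the result of $\s{down}(X)$ has order $-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\lambda$ is increasing and $\lambda(x+y)\le\lambda(x)+\lambda(y)$. So if \eqref{eq:order} holds for $j$, it holds for all larger $j$. Taking $j$ large gives the claim about composition. The rest of (1) follows from $\lambda(x)\le x+1$ and $\lambda(x+y)\le\lambda(\max(x,y))+1$.

For (2), we have $\lambda^{j-1}(F(n))\le\lambda(\lambda^{j-1}(n))+O(1)<\lambda^{j-1}(n)$ for large $n$.

For (3), start with $\ct W=m\ge2$. Standard $\s{Pow}$ gives $m2^{\ell(m)}\le m^2$. Hence $\s{Exp}$ gives at most $m^m$, which has order $1$ (take $j=2$). Likewise $\s{Boost}$ gives at most $m^{\lg m}$, which has order $0$ (take $j=3$). Finally $\s{Log}$ gives $\ell(m)$, which has order $-1$ (take $j=1$). Now compose.
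\end{proof}

\subsection{The Simulation}

Given $\C$, let $\A_\C$ be the timer machine of the routine
\[
(\s{tick};\s{inc}_{\ct N})^*;\ \s{zero};\ \s{Round}^*;\ \s{small}(\ct N).
\]
To terminate, the machine must bring $\ct N$ down by repeating $\s{Round}$. We arrange that a round can lower the tower height of a large $\ct N$ only by following a computation of $\C$. It uses counters $\ct R,\ct J,\ct K,\ct V,\ct S$, counters $\ct C_i^+,\ct C_i^-$ for $i=1,2$, and the routine
\[
\s{check}(X)=\ \ct K:=\ct J;\ \s{reset}_{\ct L};\ \s{load}_X;\ \s{drop};\ (\s{tick};\s{inc}_{\ct L})^*;\ \s{zero};\ \s{loop}(\ct L,\s{up}(\ct K));\ \ct R\pluseq\ct K .
\]
The routine $\s{Round}$ has three parts.
\begin{enumerate}
\item Run $\ct J:=\ct N;\ \s{down}(\ct J)$. Then run $X:=\ct J$ for each $X$ among $\ct R,\ct C_1^+,\ct C_1^-,\ct C_2^+,\ct C_2^-$. Reset $\ct V$ and $\ct S$.
\item Follow any non-empty path from $p_0$ to $p_*$ in the graph of $\C$. For each edge run $\s{inc}_{\ct V};\s{inc}_{\ct S}$, and then
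\[
\begin{array}{ll}
\s{up}(\ct C_i^+);\ \s{down}(\ct C_i^-) & \text{if the edge increments counter $i$,}\\
\s{down}(\ct C_i^+);\ \s{up}(\ct C_i^-);\ \ct R\pluseq\ct C_i^- & \text{if it decrements counter $i$,}\\
\ct R\pluseq\ct C_i^+ & \text{if it tests counter $i$ for zero.}
\end{array}
\]
If the edge enters $p_*$, also run $\s{down}(\ct J);\ \s{check}(\ct S);\ \s{reset}_{\ct S}$.
\item Run $\s{check}(\ct N);\ \s{up}(\ct V);\ \s{up}(\ct V);\ \s{loop}(\ct V,\s{up}(\ct V));\ \ct R\pluseq\ct V;\ \ct N:=\ct R$.
\end{enumerate}
The paths in part~2 form a regular set, so this is a routine. The entries into $p_*$ cut a path into \emph{segments}. The counter $\ct S$ measures the current segment, and $\ct V$ measures the whole path.

\begin{theorem}\label{th:machines}
Let $\C$ be a two-counter machine.
\begin{enumerate}
\item[(a)] If $\A_\C$ is $(c,\beta)$-total, then $\C$ is recurrent, and some computation of $\C$ enters $p_*$ within $n_0(c)$ steps.
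\item[(b)] If $\C$ is recurrent, then $\A_\C$ is $(c,\beta)$-total for some parameters, and a tame family of runs witnesses this.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $\tow(0)=1$ and $\tow(k+1)=2^{\tow(k)}$. Fix $h\ge2n_0+2$, and take a terminating run on input $c\cdot\tow(h)$. It has $\ct N\ge\tow(h)$ before the first round, and $\ct N\le c<\tow(h)$ at the end. So some round starts with $\ct N\ge\tow(h)$ and ends with $\ct N<\tow(h)$. We study that round. It ends with $\ct N:=\ct R$, and $\ct R$ does not decrease after part~1. By lemma~\ref{lem:lower},
\begin{equation}\label{eq:R}
\ct R<\tow(h)\quad\text{throughout parts 2 and 3.}
\end{equation}

\emph{The path is short.} Let $v$ be its length, and suppose that $v\ge h/2$. Then $v\ge n_0$. In part~3 the first two calls of $\s{up}(\ct V)$ give $\ct V\ge2^{2^v}$. By \eqref{eq:loop} the loop that follows runs at least $\varepsilon2^v\ge2v$ times. Then $\ct R\pluseq\ct V$ gives $\ct R\ge\tow(2v)\ge\tow(h)$, contrary to \eqref{eq:R}. Hence $v<h/2$.

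\emph{The path is a computation.} For a prefix of the path, let $x_i\in\mathbb Z$ be the number of increments of counter $i$ minus the number of decrements. Let $j$ be the number of entries into $p_*$. After this prefix has been processed,
\begin{equation}\label{eq:heights}
\ct C_i^+\ge\tow(h-1+x_i),\qquad \ct C_i^-\ge\tow(h-1-x_i),\qquad \ct J\ge\tow(h-1-j).
\end{equation}
This follows by induction from lemma~\ref{lem:lower}. The lemma applies because every argument of $\tow$ is at least $h-1-v\ge n_0$, and $\tow(k)\ge k$. If a decrement made $x_i$ negative, then $\ct R\pluseq\ct C_i^-$ would violate \eqref{eq:R}. If a zero test occurred with $x_i>0$, then $\ct R\pluseq\ct C_i^+$ would violate it. So the path is a computation. For $h=2n_0+2$ its length is at most $n_0$, which proves the second claim of (a).

\emph{The machine is recurrent.} Consider a call of $\s{check}(X)$ made after $j$ entries into $p_*$. By \eqref{eq:heights}, its loop starts with $\ct K\ge\tow(h-1-j)$. By \eqref{eq:R}, the loop runs at most $j$ times. By \eqref{eq:loop}, it starts with $\ct L\le c^{2j+2}$, and so $\beta(X)\le c^{2j+3}$. Thus, if the path has $m$ segments, of lengths $s_1,\dots,s_m$, then
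\[
\beta(s_j)\le c^{2j+3}\quad(1\le j\le m),
\qquad\qquad
\beta(\tow(h))\le c^{2m+3}.
\]
The first condition does not mention $h$. The finite computations that consist of whole segments and satisfy it form a tree, where a child adds one segment. This tree is finitely branching, since $\beta$ is non-decreasing and unbounded. By the second condition $m$ tends to infinity with $h$, so the tree is infinite. An infinite branch is a computation that enters $p_*$ infinitely often.

\medskip
(b) Fix a computation with infinitely many segments, of lengths $s_1,s_2,\dots$. For $m\ge1$, the \emph{$m$-round} is the following attempt to execute $\s{Round}$. It follows the first $m$ segments. In a call of $\s{check}$ made after $j$ entries into $p_*$, it repeats $\s{tick};\s{inc}_{\ct L}$ exactly $j$ times after the $\s{drop}$. Everything else is standard. The $m$-round is an execution provided that
\begin{equation}\label{eq:enabled}
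\beta(s_j)\le j\quad(1\le j\le m)\qquad\text{and}\qquad\beta(\ct N)\le m.
\end{equation}
It replaces the value $n$ of $\ct N$ by a value $F_m(n)$ that does not depend on the parameters.

We claim that $F_m$ has order $-1$. Regard the counter values as functions of $n$, and apply lemma~\ref{lem:upper}. With $x_i$ and $j$ as above, $\ct C_i^+$ has order $-1+x_i$, $\ct C_i^-$ has order $-1-x_i$, and $\ct J$ has order $-1-j$. The path is a computation, so $x_i\ge0$ always, and $x_i=0$ at the zero tests of counter $i$. Hence the amounts added to $\ct R$ from $\ct C_i^+$ and $\ct C_i^-$ have order $-1$. In each $\s{check}$ the loop runs $\ell(j)\le j$ times, so the amount added from $\ct K$ has order $-1$. The amount added from $\ct V$ does not depend on $n$, and the value given to $\ct R$ in part~1 has order $-1$. The number of summands is independent of $n$. This proves the claim.

Choose integers $2\le\kappa_1<\kappa_2<\cdots$ such that $\kappa_m\ge s_m$, and $F_m(n)<n$ for all $n>\kappa_m$. Put
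\[
c=\kappa_1,\qquad \beta(n)=|\{m\ge1:\kappa_m<n\}| .
\]
These are parameters. On input $n$, first give $\ct N$ the value $n$. Then, while $\ct N>c$, perform the $m$-round with $m=\beta(\ct N)$. Here $m\ge1$ and \eqref{eq:enabled} holds. Also $\ct N>\kappa_m$, so the round decreases $\ct N$. Eventually $\s{small}(\ct N)$ can be executed.

It remains to check tameness. By inspection of the routines, no counter other than $\ct W$ is incremented after being loaded, unless it is reset in between. So all loads of such a counter in one epoch give the same value. A $\ct W$-epoch that contains a load of $\ct W$ begins with $\s{set}(\ct W,\cdot)$, and the value $m$ so assigned is the first one loaded. During the rest of the epoch $\ct W$ is changed by at most one standard $\s{Boost}$ followed by one standard $\s{Exp}$. So we can take for $\theta(m)$ the result of standard $\s{Boost};\s{Exp}$ on $m$, which is at least $m$.
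\end{proof}

\section{Incompleteness with respect to language extension}\label{sec:main}

We now describe frames in \DPLs. Given $\A$, take the step symbols and $\s{ptr},\s{buf},\s{gen},\s{run}$ as primitive actions. Take the states of $\A$ and $\s{busy}$ as propositions. With $\univ$ in place of $E$, the expressions $\s{step}$, $\pi_X$ and $\sigma_q$ are programs. For $q\ne q_f$, let
\[
\chi_q=
\begin{cases}
\langle\s{load}_X;\s{ptr}\rangle\top & \text{if }\iota(q)=\s{load}_X,\\
{[\s{ptr}\cap{\sim}\sigma_q]}\bot\wedge[\s{ptr}]\s{init} & \text{if }\iota(q)=\s{zero},\\
{[\s{ptr}\cap{\sim}\sigma_q]}\bot & \text{otherwise.}
\end{cases}
\]
Let $\varphi_\A=\s{init}\wedge\psi_1\wedge[\univ^*](\psi_2\wedge\psi_3\wedge\psi_4\wedge\psi_5)$, where
\begin{align*}
\psi_1&=[\s{gen}^*]\bigl(\langle\s{gen}\rangle\top\wedge\langle\s{run}\rangle(q_0\wedge\langle\s{ptr}\rangle\top)\wedge[(\s{run};\s{ptr})\cap(\s{gen};\s{gen}^*;\s{run};\s{ptr})]\bot\bigr),\\
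\psi_2&=\textstyle\bigwedge_{q}\bigl(q\to[\s{step}]\bigvee_{q'\in\s{next}(q)}q'\bigr),\\
\psi_3&=\textstyle\bigwedge_{q\ne q_f}(q\to\chi_q),\\
\psi_4&=\textstyle\bigwedge_X[(\s{inc}^0_X;\pi_X)\cap(\s{inc}^1_X;\pi_X)]\bot,\\
\psi_5&=[\s{step}\cup\s{buf}]\s{busy}\wedge\s{AF}\neg\s{busy}.
\end{align*}

\begin{lemma}\label{lem:formula}
If $\varphi_\A$ has a model over a vocabulary with at most $k$ primitive actions, then $\A$ is $(k+2,\beta)$-total for some $\beta$. If $\A$ is total for some parameters, with a tame family of runs, then $\varphi_\A$ is globally satisfiable.
\end{lemma}
\begin{proof}
Given a model, keep the worlds reachable from $w_0$. Put $o=w_0$, $E=R_\univ$, and let $W_q$ be the set where $q$ holds. By $\psi_1$ there is an infinite $\s{gen}$-path $v_0,v_1,\dots$, and each $v_i$ has a $\s{run}$-successor in $W_{q_0}$ that points to some $r_i$. The last conjunct of $\psi_1$ makes the $r_i$ distinct, which gives F1. The formulae $\psi_2$, $\psi_3$ and $\psi_4$ give F2, F3 and F4. An infinite $\s{step}$-path or $\s{buf}$-path would satisfy $\s{busy}$ from its second world on, and $\psi_5$ excludes this. So we have a frame. By (V1), theorem~\ref{th:sound} applies with $d=2^k$ and $c=k+2$.

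For the second claim, take the frame built in the proof of theorem~\ref{th:complete}. Put $w_0=v_0=o$ and add worlds $v_1,v_2,\dots$. Add a $\s{gen}$-edge from $v_n$ to $v_{n+1}$ and a $\s{run}$-edge from $v_n$ to $(n,0,\langle\rangle)$. Let $q$ hold on $W_q$, and let $\s{busy}$ hold at the control points and the buffers. By (V2) all the relations, including $E$, can be realised by primitive actions of a finite vocabulary. The permission relation is arbitrary.

The only $(\s{run};\s{ptr})$-successor of $v_n$ is $0^n$, so $\psi_1$ holds at $w_0$. The formulae $\psi_2$, $\psi_3$ and $\psi_4$ hold everywhere, by F2--F4, because every control point has a pointer and $E\subseteq R_\univ$. Every busy world has a successor. A path of busy worlds is a $\s{step}$-path or a $\s{buf}$-path, so it is finite. Thus $\psi_5$ holds everywhere.
\end{proof}

\begin{theorem}\label{th:main}
Global validity in \DPLs{} is $\Pi^1_1$-complete. In particular, the globally valid formulae are not recursively enumerable.
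\end{theorem}
\begin{proof}
By theorem~\ref{th:machines} and lemma~\ref{lem:formula}, $\C$ is recurrent exactly when $\varphi_{\A_\C}$ is globally satisfiable. The formula is computable from $\C$, so global satisfiability is $\Sigma^1_1$-hard.

For the upper bound, restrict a model to the worlds reachable from $w_0$ or from the world of evaluation. This preserves truth, and by (V1) the result is countable and finitely branching. All truth clauses are then arithmetical in a code for the structure; for $\s{AF}$ this follows from K\"onig's lemma. So global satisfiability asserts the existence of a finite vocabulary, a countable structure, and interpretations of the subformulae and subprograms, subject to an arithmetical condition. This is a $\Sigma^1_1$ statement.
\end{proof}

Theorem~\ref{th:main} alone does not rule out a bound on fresh actions like the one in \cite{CM14}, since validity in a fixed vocabulary need not be decidable either. For that we use the quantitative part of theorem~\ref{th:machines}.

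\begin{theorem}\label{th:cutoff}
There is no computable function $B$ such that every globally satisfiable \DPLs{} formula $\varphi$ has a model over a vocabulary with at most $B(\varphi)$ primitive actions.
\end{theorem}
\begin{proof}
Suppose that $B$ exists. Given a two-counter machine, add an incrementing loop at $p_*$ and call the result $\C$. If some computation enters $p_*$, then $\C$ is recurrent, so $\varphi_{\A_\C}$ is globally satisfiable. By lemma~\ref{lem:formula}, $\A_\C$ is then $(c,\beta)$-total for $c=B(\varphi_{\A_\C})+2$ and some $\beta$. By theorem~\ref{th:machines}(a), some computation enters $p_*$ within $n_0(c)$ steps. This number is computable from $\C$. A finite search would therefore decide whether $p_*$ can be reached, which is impossible.
\end{proof}

\section{Guarded Fixpoint Logic}\label{sec:gf}

In the guarded fragment, quantifiers have the form $\exists\bar y\,(G\wedge\psi)$ or $\forall\bar y\,(G\to\psi)$, where $G$ is an atom containing all free variables of $\psi$. The logic \muGF{} adds least and greatest fixed points, and it contains the modal $\mu$-calculus with backward modalities \cite{GW}. Let $\gamma$ be a regular expression over binary symbols and their converses. Then \muGF{} can say that $\gamma$ has no infinite path, by asserting $\mu Z.[\gamma]Z$ at every element. We use this, in place of the intersection of iterated programs, to obtain F4.

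\begin{theorem}\label{th:gf}
Fix a binary relation symbol $E$. The set of \muGF{} sentences that have a model in which $E$ has bounded out-degree is $\Sigma^1_1$-hard. For sentences in this set, the least possible bound is not bounded by any computable function of the sentence. Both claims hold for sentences without constants and with relations of arity at most five.
\end{theorem}
\begin{proof}
Given $\A$, we use the symbols of a frame other than $o$, ternary symbols $\mathit{Start}$ and $\mathit{Ptr}$, and binary symbols $D$ and $\mathit{Prev}$. The third argument of $\mathit{Start}$ and $\mathit{Ptr}$ carries the element $o$. Let $\xi_\A$ be the conjunction of the following statements, where free variables are universally quantified.
\begin{enumerate}
\item $\exists u\,r\,x\ \mathit{Start}(u,r,x)$, and
\[
\mathit{Start}(u,r,x)\to W_{q_0}(u)\wedge\mathit{Ptr}(u,r,x)\wedge\exists u'r'\,\bigl(\mathit{Start}(u',r',x)\wedge\mathit{Prev}(r',r)\bigr).
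\]
\item Condition F2, the inclusion $\s{buf}\subseteq E$, and $\mathit{Ptr}(u,r,x)\to\s{ptr}(u,r)$.
\item $D(y,r)\to E(y,r)\vee\exists z\,\bigl(\s{buf}(y,z)\wedge D(z,r)\bigr)$.
\item Condition F3, with $\mathit{Ptr}(\cdot,\cdot,x)$ for $\s{ptr}$, $x$ for $o$, and $D$ for $\s{buf}^*;E$. For example, if $\iota(q)=\s{tick}$, this reads
\[
\mathit{Ptr}(u,r,x)\to\Bigl(W_q(u)\to\exists u'r'\,\bigl(\s{tick}(u,u')\wedge\mathit{Ptr}(u',r',x)\wedge E(r',r)\bigr)\Bigr).
\]
\item None of $\mathit{Prev}$, $\s{step}$, $\s{buf}$ and the relations $\gamma_X$ has an infinite path.
\end{enumerate}
The universal quantifiers in (1)--(4) are guarded. We guard each existential quantifier by adding an atom with a new relation symbol, whose arguments are the at most five variables involved. So $\xi_\A$ is a \muGF{} sentence.

Take a model of $\xi_\A$, and a triple $(u_0,r_0,o)$ in $\mathit{Start}$. By (1) there are triples $(u_i,r_i,o)$ in $\mathit{Start}$ with $\mathit{Prev}(r_{i+1},r_i)$ for all $i$. By (5) the relation $\mathit{Prev}$ has no cycle, so the $r_i$ are distinct. By (3) and (5), $D\subseteq\s{buf}^*;E$. Now shrink $\s{ptr}$ to $\{(u,r):\mathit{Ptr}(u,r,o)\}$. This can only shrink $\gamma_X$, which therefore stays irreflexive. The result is a frame for $\A$, with the same relation $E$.

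Conversely, the frame built in the proof of theorem~\ref{th:complete} expands to a model of $\xi_\A$. Put $\mathit{Ptr}=\s{ptr}\times\{o\}$ and $D=\s{buf}^*;E$. Let $\mathit{Start}$ consist of the triples $((n,0,\langle\rangle),0^n,o)$, and $\mathit{Prev}$ of the pairs $(0^{n+1},0^n)$. Let the new guards hold everywhere.

By theorems~\ref{th:sound}, \ref{th:complete} and~\ref{th:machines}, $\C$ is recurrent exactly when $\xi_{\A_\C}$ has a model in which $E$ has bounded out-degree. If the bound is $d\ge1$, then some computation of $\C$ enters $p_*$ within $n_0(\lceil\lg(3d)\rceil)$ steps. The second claim now follows as in theorem~\ref{th:cutoff}.
\end{proof}

\section{Further Remarks}

For DPL, the assumption that every system has finitely many actions costs nothing, and \cite{CM14} remarks that the same holds for its temporal version. Our results do not conflict with this, since those logics have no composite programs. They show that for \DPLs{} the assumption changes the logic completely. Validity over unrestricted structures is decidable and implies global validity, so it remains a sound method of verification. No effective method can be both sound and complete.

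The lower bounds use neither permission nor action equations, and the programs of $\varphi_\A$ contain no tests and no converse. They therefore apply to any dynamic logic that has the remaining operators, when it is interpreted over transition systems of bounded out-degree.

We leave three questions open. First, we do not know whether global validity becomes decidable when $\s{init}$ or $\s{AF}$ is removed. Second, theorem~\ref{th:sound} needs a uniform bound on branching, so it does not settle satisfiability over structures that are only finitely branching. Third, the frames of theorem~\ref{th:complete} can have unbounded in-degree, so our proof does not cover structures in which every element has a bounded number of neighbours.

\end{document}
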